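\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\BI}{\mathbb{BI}}
\newcommand{\SU}{\mathbb{SU}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\itr}{^{-\mathsf{T}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\medskip\noindent$\blacktriangleright$ \textbf{#1.}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\dist}{dist}

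\title{ADMM under Minimal Continuity Assumption:\\ A Short Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the $\OO(\epsilon^{-3})$ complexity theorem of \citet{yuan} for IPDS-ADMM, a proximal linearized ADMM for multi-block nonconvex problems with no smooth block. The original proof constructs two potential functions. We construct none: we add up the changes of the augmented Lagrangian and bound the total dual ascent by the triangle inequality in a weighted $\ell_2$ norm. The theorem comes with two parameter rules. For the under-relaxed rule, which applies to every problem in the class, we prove it as stated and from fewer assumptions. For the over-relaxed rule, the statement as published is false. We prove it whenever the proximal parameter $\theta_2$ and the dual stepsize $\sigma$ satisfy $\theta_2>(2+\sigma)/4$, and we give a counterexample for every other choice that the rule permits. The proof therefore covers all parameter values for which the theorem is true.
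\end{abstract}

\section{Introduction}

The subject of this paper is the linearly constrained problem
\begin{equation}\label{eq:main}
\min_{x_1,\dots,x_n}\ F(x)\triangleq\sum_{i=1}^n\,[f_i(x_i)+h_i(x_i)]\quad\text{s.t.}\quad Ax\triangleq\sum_{i=1}^nA_ix_i=b,
\end{equation}
with $x_i\in\R^{m_i}$, $A_i\in\R^{m\times m_i}$ and $b\in\R^m$. Every $f_i$ is differentiable, and every $h_i:\R^{m_i}\to(-\infty,\infty]$ is proper and lower semicontinuous. Among all these functions, only $h_n$ has to be convex.

\head{ADMM Literature} The Alternating Direction Method of Multipliers (ADMM) goes back to \citet{gabay}. Its linearized variants replace each subproblem by one proximal step. For the linearized augmented Lagrangian method on convex problems with dual stepsize $\sigma\in(0,2)$, \citet{he} showed that the usual proximal coefficient may be multiplied by any factor above $(2+\sigma)/4$, and that this bound cannot be lowered. The same threshold appears below.

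\head{Nonconvex ADMM} The classical nonconvex analyses use a smooth last block to bound dual increments by primal ones \citep{lipong,hong}. \citet{radmm} obtain such a block by Moreau smoothing with a fixed parameter. IPDS-ADMM \citep{yuan} uses Increasing Penalization and Decreasing Smoothing, and its $\OO(\epsilon^{-3})$ bound matches that of variable smoothing \citep{bohm}. \citet{pan} carries this schedule over to nonlinear constraints, again with a Lyapunov analysis. \citet{deng} and \citet{jin} reach $\OO(\epsilon^{-3})$ without smoothing by changing the dual update. \citet{lin} bound the cumulative dual ascent of fixed-penalty ADMM under a subtransversality condition. These later results concern other algorithms. For IPDS-ADMM itself, we know of no analysis besides the original one.

\head{Over-Relaxed and Under-Relaxed ADMM} Dual stepsizes $\sigma\ne1$ are treated by \citet{goncalves}, \citet{bot19} and \citet{bot20}. They subtract consecutive optimality conditions to get a recursion for the dual increments, and then absorb its lagged terms into a potential function. \citet{yuan} follows this approach. We keep the recursion and drop the potential.

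\head{Existing Challenges} The proof of Theorem 4.15 in \citet{yuan} establishes a descent inequality at every single iteration. This takes one potential function per parameter rule, each with tuned coefficients, and a contradiction argument to bound it from below. The proof also relies on a matrix norm estimate that can fail under the over-relaxed rule (Remark~\ref{rem:gap}). Table~\ref{tab} compares the two arguments.

\begin{table}[t]
\centering\small
\caption{Comparison of the two analyses. The rules $\BI$ and $\SU$ are recalled in Section~\ref{sec:par}.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
 & \citet{yuan} & This paper\\ \hline
Function tracked & two potentials with three added terms each & augmented Lagrangian\\
Dual bounded by primal & at each step, with telescoping corrections & once, by the triangle inequality\\
Lower bound needed & at all iterations & at infinitely many iterations\\
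Bounded $\nabla f_n$ & assumed & not assumed\\
Rule $\SU$ & claimed & proved\\
Rule $\BI$, $\theta_2>(2+\sigma)/4$ & claimed & proved\\
Rule $\BI$, $\theta_2\le(2+\sigma)/4$ & claimed & disproved\\ \hline
\end{tabular}
\end{table}

\head{Our Contributions} \textbf{(i)} We prove the complexity theorem for the unmodified algorithm, quoting only textbook facts (Section~\ref{sec:conv}). The method is a small-gain argument. This idea comes from control theory \citep{zames} and has been used for linear rates in convex optimization \citep{nedic,hu}. \textbf{(ii)} We show that the theorem fails for all the parameter values that our proof leaves out. We also give a valid over-relaxed choice for every matrix admitted by the over-relaxed rule (Section~\ref{sec:counter}).

\head{Assumptions} The following conditions are in force throughout.

\begin{assumption}\label{a1}
Each $\nabla f_i$ is $L_i$-Lipschitz. The function $h_n$ is convex and $C_h$-Lipschitz on $\R^{m_n}$.
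\end{assumption}

\begin{assumption}\label{a2}
The extreme eigenvalues $\underline\lambda\le\overline\lambda$ of $A_nA_n\tr$ are positive (Condition $\SU$). Put $\kappa\triangleq\overline\lambda/\underline\lambda$. If moreover $A_n$ is square and $\kappa<2$, we say that Condition $\BI$ holds.
\end{assumption}

\begin{assumption}\label{a3}
For some $\bar\beta\ge0$ we have $\underline F\triangleq\inf_x\{F(x)+\frac{\bar\beta}{2}\|Ax-b\|^2\}>-\infty$.
\end{assumption}

\begin{assumption}\label{a4}
The proximal subproblems of Algorithm 1 have minimizers. Any minimizer may be selected.
\end{assumption}

\noindent\textbf{Remarks.} These conditions are implied by those of \citet{yuan}. We do not use the bound on $\nabla f_n$ in Assumption 1.2 of that paper, nor its boundedness Assumptions 1.6 and 1.7.

\head{Notations} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the order on symmetric matrices, $\partial$ for the limiting subdifferential, and $\iota_\Omega$ for the indicator function of $\Omega$. Constants in $\OO(\cdot)$ do not depend on the iteration counters $t$ and $T$.

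\section{Motivating Applications}

Here is one instance of each matrix condition. In both, $f_1=f_2=0$ and $h_1$ is the indicator of the set of $k$-sparse vectors.

\head{Robust Sparse Regression} Minimizing $\|Dy-c\|_1$ over $k$-sparse $y$ is an example from \citet{yuan}. Take $h_2=\|\cdot\|_1$ and the constraint $-Dx_1+x_2=-c$. Condition $\BI$ holds with $\kappa=1$.

\head{Piecewise Constant Fitting} To fit a signal with at most $k$ jumps to data $c$, take $h_2=\|\cdot-c\|_1$ and the constraint $-x_1+Dx_2=0$, where $D$ is the first-difference matrix. Condition $\SU$ holds.

\section{The IPDS-ADMM Algorithm}\label{sec:alg}

This section recalls the algorithm and the parameter rules of \citet{yuan}.

\subsection{Increasing Penalization Strategy}

Given $p\in(0,1)$, $\xi,\delta>0$ and a positive $\beta^0\ge L_n/(\delta\overline\lambda)$, the penalty is $\beta^t=\beta^0(1+\xi t^p)$. Since $(t+1)^p\le t^p+1$, and $(t+1)^p\le(1+1/t)t^p$ for $t\ge1$, we have
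\begin{equation}\label{eq:tau}
0\le\tau^t\triangleq\beta^{t+1}/\beta^t-1\le\min\{\xi,1/t\}\qquad(t\ge0,\ 1/0=\infty).
\end{equation}

\subsection{Decreasing Smoothing Strategy}

The smoothing parameter is $\mu^t=1/(\delta\overline\lambda\beta^t)$. For a convex $C_h$-Lipschitz function $h$ and $\mu>0$, the Moreau envelope is $h(x;\mu)\triangleq\min_y\{h(y)+\frac1{2\mu}\|y-x\|^2\}$, with minimizer $\Prox_h(x;\mu)$. We set $h(x;0)\triangleq h(x)$. The envelope is convex and differentiable, with gradient $(x-\Prox_h(x;\mu))/\mu$ \citep[Chapter 6]{beck}. Equivalently,
\begin{equation}\label{eq:env}
w=\nabla h(x;\mu)\iff w\in\partial h(x-\mu w).
\end{equation}
In particular $\|\nabla h(x;\mu)\|\le C_h$. Parts (b) and (c) of the next lemma are versions of Lemmas 3.5 and 3.4 of \citet{yuan}. We give them one-line proofs.

\begin{lemma}\label{lem:env}
(Proof in Appendix~\ref{app:env}) Let $\mu>0$. For all $x$ and $y$:

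\textbf{(a)} $\nabla h(x;\mu)-\nabla h(y;\mu)=H(x-y)$ for some symmetric $H$ with $0\preceq H\preceq I/\mu$.

\textbf{(b)} $\|\nabla h(x;\nu)-\nabla h(x;\mu)\|\le(\mu/\nu-1)C_h$ if $0<\nu\le\mu$.

\textbf{(c)} $h(x;\nu)\le h(x;\mu)+(\mu-\nu)C_h^2$ if $0\le\nu\le\mu$.
\end{lemma}

\subsection{The Main Algorithm}

The smoothed augmented Lagrangian is
\begin{align*}
\Lag(x,z;\beta,\mu)&\triangleq\textstyle\sum_{i<n}h_i(x_i)+h_n(x_n;\mu)+G(x,z;\beta),\\
G(x,z;\beta)&\triangleq\textstyle\sum_{i}f_i(x_i)+\la z,Ax-b\ra+\frac\beta2\|Ax-b\|^2 .
\end{align*}
The gradient of $G(x,z;\beta^t)$ in the block $x_i$ is Lipschitz in $x_i$ with constant $\LL_i^t\triangleq L_i+\beta^t\|A_i\|^2$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (IPDS-ADMM). Start from any $(x^0,z^0)$. For $t=0,1,\dots$, with
\[
g_i^t\triangleq\nabla_{x_i}G(x_1^{t+1},\dots,x_{i-1}^{t+1},x_i^t,\dots,x_n^t,z^t;\beta^t):
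\]
\textbf{S1)} $x_i^{t+1}\in\arg\min_y\ h_i(y)+\la g_i^t,y-x_i^t\ra+\frac{\theta_1\LL_i^t}2\|y-x_i^t\|^2$ for $i=1,\dots,n-1$.\\[4pt]
\textbf{S2)} $x_n^{t+1}=\arg\min_y\ h_n(y;\mu^t)+\la g_n^t,y-x_n^t\ra+\frac{\rho}2\|y-x_n^t\|^2$, where $\rho=\theta_2\LL_n^t$.\\[4pt]
\textbf{S3)} $z^{t+1}=z^t+\sigma\beta^t(Ax^{t+1}-b)$.\\[4pt]
Report $q^{t+1}\triangleq(x_1^{t+1},\dots,x_{n-1}^{t+1},\breve x_n^{t+1})$, where $\breve x_n^{t+1}\triangleq\Prox_{h_n}(x_n^t-g_n^t/\rho;\ \mu^t+1/\rho)$.
}}
\medskip

Put $d_i^t\triangleq x_i^{t+1}-x_i^t$ and $w^t\triangleq\nabla h_n(x_n^{t+1};\mu^t)$. Then
\begin{equation}\label{eq:opt}
w^t+g_n^t+\theta_2\LL_n^td_n^t=0,\qquad\breve x_n^{t+1}=x_n^{t+1}-\mu^tw^t,\qquad w^t\in\partial h_n(\breve x_n^{t+1}).
\end{equation}
The first relation is the optimality condition of S2. It gives $x_n^{t+1}-\mu^tw^t=(x_n^t-g_n^t/\rho)-(\mu^t+1/\rho)w^t$. By \eqref{eq:env}, $w^t$ is a subgradient of $h_n$ at this point, so the point is $\breve x_n^{t+1}$.

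\subsection{Choosing the Parameters}\label{sec:par}

Under the matrix condition of the same name, the two rules of \citet{yuan} take $\theta_1=1.01$ and
\begin{align}
\BI:&\quad\xi>0,\quad0<\delta<\tfrac13\big(\tfrac2\kappa-1\big),\quad1\le\sigma<2,\quad\theta_2=\frac{1/\kappa-\delta}{1+\delta}+\frac1{2\varrho(1+\delta)^2};\label{eq:BI}\\
\SU:&\quad\xi=\delta=\sigma=0.01/\kappa,\quad\theta_2=1.5.\label{eq:SU}
\end{align}
Here $\varrho=6\kappa\sigma(1+\frac\xi{2\sigma}+\sigma\xi)/(2-\sigma)^2$. All we need about $\varrho$ is that $\varrho\ge6\kappa/(2-\sigma)$. Both rules give $\frac12<\theta_2\le\frac32$. A bijective matrix is surjective, so rule \eqref{eq:SU} is available for every instance.

\section{Global Convergence}\label{sec:conv}

The plan is as follows. Over a run of iterations, the last block lowers the augmented Lagrangian by a multiple of one squared sequence norm, and the dual steps raise it by a multiple of another. The triangle inequality shows that the decrease dominates. Since the Lagrangian cannot tend to $-\infty$, both norms are bounded.

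\textbf{We assume from now on that $\overline\lambda=1$.} This loses nothing. Replacing $(A,b,z,\beta)$ by $(A/c,b/c,cz,c^2\beta)$ with $c=\|A_n\|$ preserves $G$, $\LL_i^t$, $\mu^t$, $\kappa$, $A_i\tr z^t$ and the primal iterates, and it rescales $Ax-b$ by a constant. Define
\[
u^t\triangleq\beta^td_n^t,\qquad v^t\triangleq\beta^t(Ax^{t+1}-b)=\frac{z^{t+1}-z^t}\sigma,\qquad M\triangleq A_n\tr A_n,\qquad Q\triangleq\theta_2I-M .
\]
Fix a starting index $s\ge1$, to be chosen below, and put
\[
\varepsilon_s\triangleq\max\big\{\min\{\xi,1/s\},\ L_n/\beta^s\big\},\qquad\|a\|_T\triangleq\Big(\sum_{t=s}^T\frac{\|a^t\|^2}{\beta^t}\Big)^{1/2}
\]
for any sequence $a=(a^t)$. Then $\varepsilon_s\to0$ as $s\to\infty$. Let $a_-$ be the delayed sequence, $a_-^t\triangleq a^{t-1}$. Since $\beta^t$ increases,
\begin{equation}\label{eq:delay}
\|a_-\|_T\le\|a\|_T+\|a^{s-1}\|/\sqrt{\beta^s}=\|a\|_T+\OO(1).
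\end{equation}
This inequality takes the place of the potential functions.

The first two lemmas are the standard opening steps in the analysis of nonconvex ADMM; compare Lemmas 4.1 and 4.2 of \citet{yuan}. We abbreviate $\Lag^t\triangleq\Lag(x^t,z^t;\beta^t,\mu^t)$, which is finite for $t\ge1$.

\begin{lemma}\label{lem:dec}
(Proof in Appendix~\ref{app:dec}, Cumulative Decrease) For $T\ge s$,
\begin{equation}\label{eq:dec}
\frac{\theta_1-1}2\sum_{t=s}^T\sum_{i<n}\LL_i^t\|d_i^t\|^2+\big(\theta_2-\tfrac12\big)\|u\|_T^2\le\big(\sigma+\tfrac{\varepsilon_s}2\big)\|v\|_T^2-\Lag^{T+1}+\OO(1).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:rec}
(Proof in Appendix~\ref{app:rec}, Dual Recursion) There are symmetric matrices $0\preceq H^t\preceq\delta I$ and vectors $e^t$ with $\|e\|_T\le4\varepsilon_s\|u\|_T+\OO(1)$ such that, for $t\ge1$,
\begin{equation}\label{eq:rec}
A_n\tr v^t+(Q+H^t)u^t=(1-\sigma)A_n\tr v^{t-1}+Qu^{t-1}+e^t .
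\end{equation}
\end{lemma}

In view of \eqref{eq:dec}, we look for $s$ and $\gamma$ such that
\begin{equation}\label{eq:gain}
\|v\|_T\le\gamma\|u\|_T+\OO(1)\qquad\text{and}\qquad\big(\sigma+\tfrac{\varepsilon_s}2\big)\gamma^2<\theta_2-\tfrac12 .
\end{equation}

\subsection{Analysis for Condition $\BI$}

Here we multiply \eqref{eq:rec} by $A_n\itr$ and take norms.

\begin{lemma}\label{lem:BI}
(Proof in Appendix~\ref{app:BI}) Under rule \eqref{eq:BI} with $\theta_2>(2+\sigma)/4$, property \eqref{eq:gain} holds for all large $s$, with $\gamma=\frac12+4\sqrt\kappa\,\varepsilon_s/(2-\sigma)$.
\end{lemma}

\subsection{Analysis for Condition $\SU$}

Here we take norms after passing to the variable $A_n\tr v^t+Qu^t$. This grouping is borrowed from \citet{yuan}, whose treatment of the surjective case builds on \citet{bot19}.

\begin{lemma}\label{lem:SU}
(Proof in Appendix~\ref{app:SU}) Under rule \eqref{eq:SU}, property \eqref{eq:gain} holds with $s=1$ and $\gamma=8\sqrt\kappa$.
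\end{lemma}

\subsection{Continuing Analysis for Both Conditions}

\begin{lemma}\label{lem:sum}
(Proof in Appendix~\ref{app:sum}, Summability) Let $\EE^t\triangleq\|v^t\|^2/\beta^t+\sum_{i=1}^n\LL_i^t\|d_i^t\|^2$. If \eqref{eq:gain} holds, then $\sum_{t\ge1}\EE^t<\infty$.
\end{lemma}

\subsection{Iteration Complexity}

We measure stationarity as \citet{yuan} does.

\begin{definition}
A pair $(x,z)$ is $\epsilon$-critical if
\[
\Crit(x,z)\triangleq\|Ax-b\|+\sum_{i=1}^n\dist\big(0,\nabla f_i(x_i)+\partial h_i(x_i)+A_i\tr z\big)\le\epsilon .
\]
\end{definition}

\begin{theorem}\label{thm:main}
(Proof in Appendix~\ref{app:main}) Let Assumptions \ref{a1}--\ref{a4} hold and let $p\in(0,1)$. Run Algorithm 1 with rule \eqref{eq:SU}, or, under Condition $\BI$, with any choice in rule \eqref{eq:BI} for which $\theta_2>(2+\sigma)/4$. Then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\Crit(q^{t+1},z^{t+1})\le\OO(T^{(p-1)/2})+\OO(T^{-p}).
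\end{equation}
For $p=1/3$ the right side is $\OO(T^{-1/3})$, so one of the first $\OO(\epsilon^{-3})$ pairs $(q^{t+1},z^{t+1})$ is $\epsilon$-critical.
\end{theorem}

\begin{remark}
\textbf{(i)} This is Theorem 4.15 of \citet{yuan}, apart from the weaker assumptions and the condition $\theta_2>(2+\sigma)/4$, which is necessary by Proposition~\ref{prop:counter}. \textbf{(ii)} The constants depend on the data, the parameters and the first $s$ iterations. Under rule \eqref{eq:SU} we have $s=1$. Under rule \eqref{eq:BI}, $s$ is determined by the parameters, $A_n$ and $L_n$.
\end{remark}

\section{A Counterexample}\label{sec:counter}

This section deals with the rest of rule \eqref{eq:BI}. It is not used in the proof of Theorem~\ref{thm:main}. The example adapts the oscillation behind the threshold of \citet{he} to a growing penalty.

\begin{proposition}\label{prop:counter}
(Proof in Appendix~\ref{app:counter}) Take any $\kappa\in[1,2)$, $p\in(0,1)$, $\beta^0>0$, and any choice in rule \eqref{eq:BI} with $\theta_2\le(2+\sigma)/4$. There are a convex two-block instance with this $\kappa$, satisfying all assumptions of \citet{yuan}, and a starting point, such that $\Crit(q^t,z^t)\ge\frac12$ for all $t\ge1$.
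\end{proposition}

\begin{remark}\label{rem:gap}
\textbf{(i)} Both sides of the threshold occur. If $\kappa=1$ and $\delta\le(2-\sigma)/8$, then $\theta_2>1-2\delta\ge(2+\sigma)/4$, for every $\sigma\in[1,2)$. If $\kappa=\sigma=1$ and $\delta=\frac14$, then $\theta_2<0.66<\frac34$.

\textbf{(ii)} The faulty step in \citet{yuan} is Lemma 4.3(b). In our normalization it asserts that
\[
\|\theta_2\LL_n^tI-\beta^tM\|\le\beta^t\big[\theta_2(1+\delta)-1/\kappa\big].
\]
Its proof treats the matrix as positive semidefinite. In the second example of (i), the right side is negative. Whenever the assertion does hold for all $t$, dividing by $\beta^t$ and letting $t\to\infty$ gives $1-\theta_2\le1/(2\varrho)\le(2-\sigma)/12$, and hence $\theta_2>(2+\sigma)/4$. So Theorem~\ref{thm:main} contains every case in which that step is valid.
\end{remark}

With a different $\theta_2$, over-relaxation remains available for every matrix satisfying Condition $\BI$.

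\begin{proposition}\label{prop:repair}
(Proof in Appendix~\ref{app:repair}) Under Condition $\BI$, let $p\in(0,1)$, $\xi>0$, $\theta_1=1.01$, $1\le\sigma<2/\kappa$ and $\frac{2+\sigma}4<\theta_2<\frac{2+\sigma}{2\sigma\kappa}$. Then \eqref{eq:rate} holds for every sufficiently small $\delta>0$.
\end{proposition}

\section{Conclusions}

The complexity bound for IPDS-ADMM follows from one summed descent inequality and one triangle inequality for sequences. It holds as published under the under-relaxed rule. Under the over-relaxed rule, it holds for all instances exactly when $\theta_2>(2+\sigma)/4$.

\appendix
\bigskip
\noindent{\LARGE Appendix}
\medskip

\noindent Appendices~\ref{app:A} and~\ref{app:B} form the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:C} proves the two propositions of Section~\ref{sec:counter}.

\section{Proofs for Section \ref{sec:alg}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:env}}\label{app:env}

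\textbf{Part (a).} Let $g$ be the difference of the two gradients. By \eqref{eq:env} and the monotonicity of $\partial h$, we have $\la g,x-y\ra\ge\mu\|g\|^2$. Take $H=gg\tr/\la g,x-y\ra$, or $H=0$ if $g=0$.

\smallskip\noindent
\textbf{Part (b).} Let $w=\nabla h(x;\mu)$. By \eqref{eq:env}, also $w=\nabla h(x-(\mu-\nu)w;\nu)$, and $\nabla h(\cdot;\nu)$ is $(1/\nu)$-Lipschitz by (a).

\smallskip\noindent
\textbf{Part (c).} With the same $w$, the Lipschitz continuity of $h$ gives
\[
h(x;\nu)\le h(x-\nu w)+\tfrac\nu2\|w\|^2\le h(x-\mu w)+\tfrac\mu2\|w\|^2+(\mu-\nu)C_h^2=h(x;\mu)+(\mu-\nu)C_h^2.\tag*{$\square$}
\]

\section{Proofs for Section \ref{sec:conv}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:dec}}\label{app:dec}

Updating block $i$ raises $G$ by at most $\la g_i^t,d_i^t\ra+\frac12\LL_i^t\|d_i^t\|^2$. Moreover,
\begin{align*}
h_i(x_i^{t+1})-h_i(x_i^t)&\le-\la g_i^t,d_i^t\ra-\tfrac{\theta_1}2\LL_i^t\|d_i^t\|^2\qquad(i<n),\\
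h_n(x_n^{t+1};\mu^t)-h_n(x_n^t;\mu^t)&\le\la w^t,d_n^t\ra=-\la g_n^t,d_n^t\ra-\theta_2\LL_n^t\|d_n^t\|^2,
\end{align*}
where the first line compares $x_i^{t+1}$ with $x_i^t$ in S1, and the second uses convexity and \eqref{eq:opt}. Updating $z$ raises $\Lag$ by $\sigma\|v^t\|^2/\beta^t$, and updating $\beta$ raises it by $\frac12\tau^t\|v^t\|^2/\beta^t$. Lemma~\ref{lem:env}(c) bounds the effect of updating $\mu$. Since $\LL_n^t\ge\beta^t$, we obtain
\[
\Lag^{t+1}-\Lag^t\le-\frac{\theta_1-1}2\sum_{i<n}\LL_i^t\|d_i^t\|^2-\big(\theta_2-\tfrac12\big)\frac{\|u^t\|^2}{\beta^t}+\big(\sigma+\tfrac{\tau^t}2\big)\frac{\|v^t\|^2}{\beta^t}+(\mu^t-\mu^{t+1})C_h^2 .
\]
Sum over $s\le t\le T$ and use $\tau^t\le\varepsilon_s$.\qed

\subsection{Proof of Lemma \ref{lem:rec}}\label{app:rec}

Differentiating $G$ gives
\begin{equation}\label{eq:g}
g_i^t=\nabla f_i(x_i^t)+A_i\tr\Big(z^t+v^t-\beta^t\sum_{j\ge i}A_jd_j^t\Big).
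\end{equation}
The first relation in \eqref{eq:opt} therefore reads
\[
A_n\tr(z^t+v^t)+Qu^t+w^t+\nabla f_n(x_n^t)+\theta_2L_nd_n^t=0 .
\]
By Lemma~\ref{lem:env}(a) and $1/\mu^t=\delta\beta^t$, we can write $w^t=\nabla h_n(x_n^t;\mu^t)+H^tu^t$ with $0\preceq H^t\preceq\delta I$. Subtract the displayed identity at $t-1$ from the one at $t$, and use $z^t-z^{t-1}=\sigma v^{t-1}$. This gives \eqref{eq:rec} with
\[
-e^t=\big[\nabla h_n(x_n^t;\mu^t)-\nabla h_n(x_n^t;\mu^{t-1})\big]+\big[\nabla f_n(x_n^t)-\nabla f_n(x_n^{t-1})\big]+\theta_2L_n(d_n^t-d_n^{t-1}).
\]
By Lemma~\ref{lem:env}(b), the first bracket has norm at most $C_h\tau^{t-1}$, which is square summable by \eqref{eq:tau}. The second has norm at most $L_n\|d_n^{t-1}\|$. Hence \eqref{eq:delay} yields
\[
\|e\|_T\le(1+2\theta_2)L_n\|d_n\|_T+\OO(1)\le4\varepsilon_s\|u\|_T+\OO(1),
\]
where the last step uses $\theta_2\le\frac32$ and $L_n\le\varepsilon_s\beta^t$ for $t\ge s$.\qed

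\subsection{Proof of Lemma \ref{lem:BI}}\label{app:BI}

Let $\eta\triangleq(2-\sigma)/4$. The hypothesis says $\theta_2>1-\eta$, and rule \eqref{eq:BI} gives
\[
\theta_2+\delta\le\theta_2(1+\delta)+\delta\le\tfrac1\kappa+\tfrac1{2\varrho}\le\tfrac{1+\eta}\kappa .
\]
Since $I/\kappa\preceq M\preceq I$, every $H$ with $0\preceq H\preceq\delta I$ satisfies $(1-\eta)M\preceq\theta_2I+H\preceq(1+\eta)M$. Equivalently, $\|A_n\itr(Q+H)A_n^{-1}\|\le\eta$. As $\|A_n\|=1$, it follows that $\|A_n\itr(Q+H)\|\le\eta$. This applies to $H=H^t$ and to $H=0$.

Multiply \eqref{eq:rec} by $A_n\itr$, which has norm $\sqrt\kappa$. The triangle inequality and \eqref{eq:delay} give
\[
\|v\|_T\le(\sigma-1)\|v\|_T+(2\eta+4\sqrt\kappa\,\varepsilon_s)\|u\|_T+\OO(1).
\]
This is the first half of \eqref{eq:gain}, with the stated $\gamma$. The second half holds for large $s$, because $(\sigma+\frac{\varepsilon_s}2)\gamma^2\to\sigma/4<\theta_2-\frac12$.\qed

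\subsection{Proof of Lemma \ref{lem:SU}}\label{app:SU}

Rule \eqref{eq:SU} and $\beta^0\ge L_n/\delta$ give $\varepsilon_1\le\sigma=\delta$ and $\|Q\|\le\frac32$. With $a^t\triangleq A_n\tr v^t+Qu^t$, the recursion \eqref{eq:rec} becomes
\[
a^t=(1-\sigma)a^{t-1}+\sigma Qu^{t-1}-H^tu^t+e^t .
\]
The triangle inequality and \eqref{eq:delay} give $\sigma\|a\|_T\le(\frac32\sigma+\sigma+4\sigma)\|u\|_T+\OO(1)$. Therefore
\[
\kappa^{-1/2}\|v\|_T\le\|A_n\tr v\|_T\le\|a\|_T+\tfrac32\|u\|_T\le8\|u\|_T+\OO(1).
\]
Finally, $(\sigma+\frac{\varepsilon_1}2)\cdot64\kappa\le96\sigma\kappa=0.96<1=\theta_2-\frac12$.\qed

\subsection{Proof of Lemma \ref{lem:sum}}\label{app:sum}

Once $\beta^{T+1}\ge\bar\beta$, Assumption~\ref{a3} and Lemma~\ref{lem:env}(c) with $\nu=0$ give
\[
\Lag^{T+1}-\underline F+\mu^0C_h^2\ge\frac{\la z^{T+1},z^{T+1}-z^T\ra}{\sigma\beta^T}\ge\frac{\|z^{T+1}\|^2-\|z^T\|^2}{2\sigma\beta^T}.
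\]
(The same estimate appears in \citealp[Lemma 3.8]{goncalves}.) Since $\|z^T\|^2$ is nonnegative, the last numerator is at least $-1$ for infinitely many $T$. Along these $T$, the values $\Lag^{T+1}$ are bounded below, so \eqref{eq:dec} and \eqref{eq:gain} yield
\[
\frac{\theta_1-1}2\sum_{t=s}^T\sum_{i<n}\LL_i^t\|d_i^t\|^2+\Big[\theta_2-\tfrac12-\big(\sigma+\tfrac{\varepsilon_s}2\big)\gamma^2\Big]\|u\|_T^2\le\OO(\|u\|_T+1).
\]
The bracket is positive. Hence $\|u\|_T$ is bounded along these $T$, and then so are the double sum and $\|v\|_T$. All three are nondecreasing in $T$, so they are bounded for all $T$. It remains to note that $\LL_n^t\|d_n^t\|^2\le(1+\delta)\|u^t\|^2/\beta^t$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By Lemmas \ref{lem:BI}--\ref{lem:sum}, we have $\sum_t\EE^t<\infty$. Let $\vartheta_i=\theta_1$ for $i<n$ and $\vartheta_n=\theta_2$. The optimality condition of S1 and \eqref{eq:opt} give $-g_i^t-\vartheta_i\LL_i^td_i^t\in\partial h_i(q_i^{t+1})$ for every $i$. By \eqref{eq:g}, the set $\nabla f_i(q_i^{t+1})+\partial h_i(q_i^{t+1})+A_i\tr z^{t+1}$ thus contains
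\[
\nabla f_i(q_i^{t+1})-\nabla f_i(x_i^t)-\vartheta_i\LL_i^td_i^t+A_i\tr\Big((\sigma-1)v^t+\beta^t\sum_{j\ge i}A_jd_j^t\Big).
\]
Also $Aq^{t+1}-b=v^t/\beta^t-\mu^tA_nw^t$, and $\|q_i^{t+1}-x_i^t\|\le\|d_i^t\|+\mu^tC_h$.

By the definition of $\EE^t$, both $\|v^t\|$ and $\beta^t\|A_jd_j^t\|$ are at most $\sqrt{\beta^t\EE^t}$. Likewise $L_i\|d_i^t\|\le\LL_i^t\|d_i^t\|\le\sqrt{\LL_i^t\EE^t}$, and $\LL_i^t=\OO(\beta^t)$. Therefore
\[
\Crit(q^{t+1},z^{t+1})=\OO\big(\sqrt{\beta^t\EE^t}+\mu^t\big).
\]
By the Cauchy--Schwarz inequality, $\sum_{t=1}^T\sqrt{\beta^t\EE^t}\le(T\beta^T\sum_t\EE^t)^{1/2}=\OO(T^{(1+p)/2})$. Moreover $\sum_{t=1}^T\mu^t=\OO(T^{1-p})$. Dividing by $T$ proves \eqref{eq:rate}.\qed

\section{Proofs for Section \ref{sec:counter}}\label{app:C}

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Let $c\triangleq\min\{\frac12,\,2+\sigma-4\theta_2\}\ge0$. Take $x_1,x_2\in\R^2$, $f_1=f_2=0$, $L_1=L_2=0$, and
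\[
h_1=\iota_{\{0\}},\qquad h_2=c\|\cdot\|_1,\qquad A_1=I,\qquad A_2=\mathrm{diag}(1,\kappa^{-1/2}),\qquad b=0 .
\]
The objective is convex and nonnegative, $f_2$ and $h_2$ are Lipschitz, both proximal maps are explicit and nonexpansive, and Condition $\BI$ holds. If $\theta_2<(2+\sigma)/4$, the objective is even coercive.

Start from $x_1^0=0$, $x_2^0=(2/\beta^0,0)$ and $z^0=(\sigma,0)$. Then $x_1^t$ and the second coordinates of $x_2^t$ and $z^t$ stay zero. Write the first coordinates of $x_2^t$, $z^t$ and $w^t$ as $(-1)^t\alpha_t$, $(-1)^t\zeta_t$ and $(-1)^t\omega_t$, so that $|\omega_t|\le c$. Relation \eqref{eq:opt} and S3 become
\begin{align*}
\theta_2\beta^t\alpha_{t+1}&=(1-\theta_2)\beta^t\alpha_t+\zeta_t+\omega_t,\\
\theta_2\zeta_{t+1}&=\theta_2(\sigma\beta^t\alpha_{t+1}-\zeta_t)=\sigma(1-\theta_2)\beta^t\alpha_t+(\sigma-\theta_2)\zeta_t+\sigma\omega_t .
\end{align*}
We claim that $\beta^t\alpha_t\ge2$ and $\zeta_t\ge\sigma$ for all $t$. This holds at $t=0$. If it holds at $t$, then, as $0<\theta_2<1\le\sigma$,
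\[
\theta_2\beta^t\alpha_{t+1}\ge2+\sigma-2\theta_2-c\ge2\theta_2,\qquad\theta_2\zeta_{t+1}\ge\sigma(2+\sigma-3\theta_2-c)\ge\sigma\theta_2 .
\]
Since $\beta^{t+1}\ge\beta^t$, the claim holds at $t+1$. Every subgradient of $h_2$ has its first coordinate in $[-c,c]$, so $\Crit(q^t,z^t)\ge\zeta_t-c\ge\frac12$.\qed

\subsection{Proof of Proposition \ref{prop:repair}}\label{app:repair}

Here $\frac34<\theta_2<\frac32$, so Lemmas \ref{lem:dec} and \ref{lem:rec} apply. Let $P\triangleq\theta_2I-\frac12M\succeq\frac14I$ and $\tilde u^t\triangleq P^{1/2}u^t$, so that $\|u^t\|\le2\|\tilde u^t\|$. In Appendix~\ref{app:dec}, the update of block $n$ in fact raises $G$ by at most $\la g_n^t,d_n^t\ra+\frac12\la d_n^t,(L_nI+\beta^tM)d_n^t\ra$. Thus \eqref{eq:dec} holds with $\|\tilde u\|_T^2$ in place of $(\theta_2-\frac12)\|u\|_T^2$.

For each eigenvalue $\lambda\in[1/\kappa,1]$ of $M$, the number $y=\theta_2/\lambda$ satisfies
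\[
4\sigma(y-1)^2-(2-\sigma)^2\big(y-\tfrac12\big)=4\sigma\Big(y-\frac{2+\sigma}4\Big)\Big(y-\frac{2+\sigma}{2\sigma}\Big)<0 .
\]
Hence $\chi\triangleq\|A_n\itr QP^{-1/2}\|$ obeys $\chi^2=\max_y(y-1)^2/(y-\frac12)<(2-\sigma)^2/(4\sigma)$. Multiplying \eqref{eq:rec} by $A_n\itr$ and taking norms gives
\[
\|v\|_T\le\gamma\|\tilde u\|_T+\OO(1),\qquad\gamma=\frac{2\chi+2\sqrt\kappa\,(\delta+4\varepsilon_s)}{2-\sigma}.
\]
For small $\delta$ and then large $s$, we have $(\sigma+\frac{\varepsilon_s}2)\gamma^2<1$. Appendix~\ref{app:sum} now applies with $\tilde u$ in place of $u$ and $1$ in place of $\theta_2-\frac12$, and Appendix~\ref{app:main} is unchanged.\qed

\end{document}
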